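# Convergence of the Logarithmic Barrier Method for Almost All Bounds in Nonsmooth Regularized Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The logarithmic barrier method can miss the solutions of a bound-constrained problem whose objective is only lower semicontinuous, even if every subproblem is solved globally. We show that such failures are confined to a Lebesgue-null set of bounds. For all other bounds, the central path converges to the analytic center of the solution set, and the multiplier estimates converge to the gradient of the value function. No convexity, continuity, definability or constraint qualification is assumed. We also find what replaces the gap $n\mu$ of convex optimization, where $n$ is the number of bounds and $\mu$ is the barrier parameter. For uniformly random bounds in the unit box, the worst-case expected gap is $(1+o(1))\,n\mu\log n$ as $n\to\infty$. For almost all fixed bounds, the gap is at most $(n+o(1))\,\mu\log\log(1/\mu)$ as $\mu\to0$. This law of the iterated logarithm is sharp, including its constant, even for $C^\infty$ objectives.

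## 1. Introduction

This paper concerns the family of problems
$$
\underset{x\in\mathbb R^n}{\text{minimize}}\ \ F(x):=f(x)+h(x)\quad\text{subject to } x\ge\ell, \tag{1.1}
$$
indexed by $\ell\in\mathbb R^n$, in which $f$ is continuously differentiable and $h$ is proper and lower semicontinuous (lsc). The barrier subproblem with parameter $\mu>0$ is to minimize
$$
\Phi_{\ell,\mu}(x):=F(x)-\mu\sum_{i=1}^n\log(x_i-\ell_i), \tag{1.2}
$$
with $\Phi_{\ell,\mu}(x)=+\infty$ unless $x>\ell$.

Leconte and Orban [12] propose an interior-point method for (1.1) with $\ell=0$ at this level of generality in $h$. Their Section 5 justifies the approach by stating that limit points of minimizers of (1.2), as $\mu\to0$, solve (1.1). That statement needs a further hypothesis. Let $n=1$, $\ell=0$, $f(x)=\frac12(x-1)^2$ and $h(x)=\|x\|_0$. The only solution is $0$, whereas the minimizer $\frac12(1+\sqrt{1+4\mu})$ of (1.2) tends to $1$.

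The usual remedy is to restrict $F$. However, the failure above disappears for every $\ell\neq0$, which suggests a different question. *If $F$ remains arbitrary, how much of the convex theory of the central path holds for a typical bound $\ell$?*

We show that nearly all of it does. Let $v(\ell)$ be the optimal value of (1.1), and assume for now that the domain of $F$ is bounded above. Let $\mu_k\to0$, and let $x_k$ minimize $\Phi_{\ell,\mu_k}$ to within $o(\mu_k)$. For almost every $\ell$ for which (1.1) is feasible, and for all such sequences:

- $x_k$ converges to the analytic center of the solution set, which is unique even if that set is nonconvex or disconnected (Theorem 4.7);
- the multiplier estimates $\mu_k/(x_{k,i}-\ell_i)$ converge to $\partial v(\ell)/\partial\ell_i$ (Theorem 4.8);
- the objective values satisfy (Theorem 4.6)
$$
\limsup_{k\to\infty}\frac{F(x_k)-v(\ell)}{\mu_k\log\log(1/\mu_k)}\le n. \tag{1.3}
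$$

We also give a bound for fixed $\mu$ that involves neither the size of $F$ nor a modulus of continuity. If the domain of $F$ lies below the point $(1,\dots,1)$ and contains it, and $\ell$ is uniform on $[0,1]^n$, the expected gap of a barrier minimizer is at most $n\mu(\log n+2)$. For a small random perturbation of a given bound, the size of the perturbation enters only through its logarithm (Corollary 4.4).

Section 4.3 extends the results to local minimizers and to general inequality constraints. Section 5 shows that both $n\log n$ and (1.3) are sharp.

#### Related research

Fiacco and McCormick [8] show that limit points of barrier minimizers are optimal when the data are continuous and solutions can be approached from the interior. They obtain the gap $n\mu$ for convex problems. They also obtain a convergent primal-dual path for smooth problems under linear independence, strict complementarity and second-order sufficiency.

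McLinden [14] proves convergence to the analytic center for convex problems under strict complementarity, and Monteiro and Zhou [15] prove convergence for convex problems with analytic data. We regard the convex case of our results as known. Gilbert, Gonzaga and Karas [9] construct $C^\infty$ convex problems whose central paths oscillate with infinite variation.

Spingarn and Rockafellar [17] show that the three regularity conditions of [8] hold for almost all simultaneous perturbations of the constraints and tilts of the objective, provided that the data are smooth enough. Bolte, Hochart and Pauwels [2] obtain constraint qualifications by perturbing definable constraints. Both rely on theorems of Sard type, which are unavailable here. In Section 5.2, strict complementarity fails for almost every $\ell$.

Clarke [5] uses the monotonicity of the value function to obtain multipliers for almost all right-hand sides. Proposition 3.1 is a form of his argument. It does not show that the barrier method finds those multipliers.

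De Marchi and Themelis [7] and Azmi and De Marchi [1] analyze interior proximal methods, with $h$ continuous on its domain and $h$ convex, respectively. Like Leconte and Orban [12], they work with approximately stationary points of the subproblems, and rely on qualification or boundedness assumptions to obtain multipliers in the limit. We ask more of the subproblem solutions and nothing of $h$ beyond lower semicontinuity.

The proof of Theorem 4.3 borrows two ideas. One is to measure the set where a sliding test function touches a graph, as in the Alexandrov–Bakelman–Pucci estimate [3] and Jensen's lemma [6]. The other is that optimal transport rays do not cross at intermediate times, as in McCann's displacement interpolation [13]. Both are related to the Hopf–Lax formula [11], of which (1.2) is an instance up to an additive term depending on $\mu$. To our knowledge, neither a gap bound independent of $F$ nor almost-everywhere convergence of the central path was known for general nonconvex objectives, even smooth ones.

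#### Notation

Inequalities between vectors hold componentwise, and $[a,b]=\{x\mid a\le x\le b\}$. The vector of ones is $e$, the $i$-th unit vector is $e_i$, and $e_J=\sum_{j\in J}e_j$. For complementary index sets $I$ and $J$, we write $x=(x_I,x_J)$. The closed unit $\ell_\infty$-ball is $\mathbb B$, and $\chi(\cdot\mid C)$ equals $0$ on $C$ and $+\infty$ elsewhere. Lebesgue measure is denoted $|\cdot|$. A point is an $\epsilon$-minimizer of a function if its value exceeds the infimum by at most $\epsilon$.

## 2. Background

The Fréchet subdifferential $\widehat\partial F(x)$ is the set of $p$ such that $F(x+s)\ge F(x)+p^Ts+o(\|s\|)$. It equals $\nabla f(x)+\widehat\partial h(x)$. The next assumption is in force everywhere except in Section 4.3.

**Problem Assumption 2.1.** *$F:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is proper and lsc, and there is $u\in\mathbb R^n$ such that $x\le u$ for all $x\in\operatorname{dom}F$.*

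Upper bounds are thus treated as part of $h$. By compactness, $v$ is lsc and never equals $-\infty$. When $v(\ell)$ is finite, the solution set $S(\ell)$ is nonempty and compact. The function $v$ is nondecreasing, and if $v(\ell)$ is finite and $\ell'\ge\ell$,
$$
v(\ell')=v(\ell)\iff\text{some }x\in S(\ell)\text{ satisfies }x\ge\ell'. \tag{2.1}
$$

Let $\Omega$ be the open set of those $\ell$ for which some $x>\ell$ lies in $\operatorname{dom}F$. For $\ell\in\Omega$, the function $\Phi_{\ell,\mu}$ attains its minimum. We define the *gap*
$$
G(\ell,\mu):=\sup\{F(x)-v(\ell)\mid x\in\operatorname{argmin}\Phi_{\ell,\mu}\}.
$$
If $\ell^k\to\ell\in\Omega$ and minimizers $x^k$ of $\Phi_{\ell^k,\mu}$ tend to $x$, lower semicontinuity shows that $x$ minimizes $\Phi_{\ell,\mu}$ and that $F(x^k)\to F(x)$. Hence $G(\cdot,\mu)$ is upper semicontinuous, and in particular Borel.

By Fubini's theorem, a Borel set is null if it meets every line of a given direction in a countable set. For instance, $\operatorname{dom}v\setminus\Omega$ is null, because it meets each line parallel to $e$ at most once. We need two classical results.

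**Theorem 2.2** (Chabrillac and Crouzeix [4]). *A function $w:\mathbb R^m\to\mathbb R$ that is nondecreasing in each variable is Fréchet differentiable almost everywhere.*

If $w$ may also equal $+\infty$, it is differentiable at almost every point of its domain. Indeed, almost every such point lies strictly below a rational $b\in\operatorname{dom}w$, and the theorem applies to $w(\min(\cdot,b))$.

**Theorem 2.3** (strong density theorem; Saks [16], Jessen, Marcinkiewicz and Zygmund [10]). *Let $E\subseteq\mathbb R^m$ be measurable. For almost every $\lambda\in E$, we have $|E\cap R|/|R|\to1$ as the diameter of $R$ tends to zero, where $R$ ranges over all closed, nondegenerate, axis-parallel boxes containing $\lambda$.*

The boxes may be arbitrarily elongated. This matters because the slacks $x_{k,i}-\ell_i$ may vanish at unrelated rates.

We say that $E$ is *thick* at $\lambda$ if, for every $\eta\in(0,1)$, there is $r>0$ such that
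$$
E\cap[\lambda+(1-\eta)d,\ \lambda+d]\neq\emptyset\quad\text{for all }d\in(0,r)^m. \tag{2.2}
$$
The box in (2.2) fills a fraction $\eta^m$ of $[\lambda,\lambda+d]$. Thus a measurable set is thick at almost all of its points.

## 3. Stationarity

We first identify the candidate limits of the central path. For $\ell\in\Omega$, let
$$
J(\ell):=\{j\mid x_j>\ell_j\text{ for some }x\in S(\ell)\}.
$$
An *analytic center* of $S(\ell)$ is a maximizer of $\prod_{j\in J(\ell)}(x_j-\ell_j)$ over $S(\ell)$. If $J(\ell)$ is empty, $S(\ell)=\{\ell\}$.

**Proposition 3.1.** *Let $v$ be differentiable at $\ell$, and $z=\nabla v(\ell)$. Every $x\in S(\ell)$ satisfies*
$$
z\in\nabla f(x)+\widehat\partial h(x),\qquad z\ge0,\qquad z_i(x_i-\ell_i)=0\ \text{ for all }i. \tag{3.1}
$$

*Proof.* For all $s$, we have $F(x+s)\ge v(\ell+s)=F(x)+z^Ts+o(\|s\|)$. Monotonicity of $v$ gives $z\ge0$, and (2.1) gives $z_j=0$ for $j\in J(\ell)$. ∎

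In the convex case, averaging produces a solution at which all the bounds in $J(\ell)$ are inactive, and strict concavity makes the analytic center unique. For almost every $\ell$, both conclusions hold without convexity.

**Lemma 3.2.** *For almost every $\ell\in\Omega$, the following hold with $J=J(\ell)$.*

1. *There is $t>0$ such that $v(\ell-te_J)=v(\ell+te_J)$.*
2. *$S(\ell)$ has a unique analytic center $x^*(\ell)$, and $x^*_J(\ell)>\ell_J$.*

*Proof.* There is nothing to prove if $J(\ell)$ is empty. For each nonempty $J$, define the Borel sets
$$
\begin{aligned}
A_J^+&:=\{\ell\in\Omega\mid v(\ell+te_J)=v(\ell)\text{ for some rational }t>0\},\\
A_J&:=\{\ell\in\Omega\mid v(\ell+te_J)=v(\ell-te_J)\text{ for some rational }t>0\}.
\end{aligned}
$$
On a line parallel to $e_J$, each point of $A_J^+\setminus A_J$ is the left endpoint of a maximal nondegenerate interval on which $v$ is constant. There are countably many such intervals, so $A_J^+\setminus A_J$ is null.

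Next, let $j\notin J$ and $\ell\in(A_J^+\cap A_{\{j\}}^+)\setminus A_{J\cup\{j\}}^+$. For all small $\tau>0$, we have $\ell+\tau e_j\notin A_J^+$. Otherwise,
$$
v(\ell+\tau e_j+te_J)=v(\ell+\tau e_j)=v(\ell)
$$
for some $t>0$, and monotonicity would give $\ell\in A^+_{J\cup\{j\}}$. Hence, on its line parallel to $e_j$, the point $\ell$ of $A_J^+$ is isolated from the right. A subset of a line has countably many such points, so these $\ell$ also form a null set.

By (2.1), $j\in J(\ell)$ if and only if $\ell\in A^+_{\{j\}}$. Adding the elements of $J(\ell)$ one at a time, we obtain $\ell\in A_{J(\ell)}$ outside finitely many null sets. This proves part 1.

For part 2, fix $J$ and let $\pi(\ell):=\max_{x\in S(\ell)}\prod_{j\in J}(x_j-\ell_j)$. By (2.1), $\pi(\ell)$ is the supremum of $\prod_{j\in J}q_j$ over rational $q\ge0$ with $v(\ell+q)=v(\ell)$. Thus $\pi$ is Borel, and it is positive on $A_J$.

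Let $\ell\in A_J$, with $t$ as in the definition. For $\ell'\in[\ell-te_J,\ell+te_J]$, the set $S(\ell')$ consists of the points of $S(\ell-te_J)$ that lie above $\ell'$. Therefore,
$$
\pi(\ell')=\max_{x\in S(\ell-te_J)}\ \prod_{j\in J}\max(x_j-\ell'_j,0). \tag{3.2}
$$
On each line parallel to $e_j$ with $j\in J$, the set $A_J$ is open, and (3.2) shows that $\pi$ is locally Lipschitz on it. The subset of $A_J$ where $\partial\pi/\partial\ell_j$ fails to exist is Borel, because rational increments suffice to test existence. It is null by Fubini's theorem.

Finally, let $x$ attain $\pi(\ell)$. By (3.2), for small $\tau$ of either sign,
$$
\pi(\ell+\tau e_j)\ge\pi(\ell)\Big(1-\frac{\tau}{x_j-\ell_j}\Big).
$$
Wherever the partial derivative exists, it must equal $-\pi(\ell)/(x_j-\ell_j)$. This determines $x_J$. When $J=J(\ell)$, the other components of $x$ equal those of $\ell$. ∎

Differentiability at $\lambda$ describes a function near $\lambda+d$ only up to $o(\|d\|)$, which may be much larger than the smallest component of $d$. The next lemma provides the finer information that we need.

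**Lemma 3.3.** *Let $w:\mathbb R^m\to\mathbb R\cup\{+\infty\}$ be Borel and nondecreasing. For almost every $\lambda\in\operatorname{dom}w$, the gradient $p=\nabla w(\lambda)$ exists and the following holds. For each $\eta\in(0,1)$, there is $r>0$ such that, for every $d\in(0,r)^m$, some $y\in[\lambda+(1-\eta)d,\lambda+d]\cap\operatorname{dom}w$ satisfies*
$$
|w(y+te_i)-w(y)-p_it|\le\eta|t|\quad\text{for all }i\text{ and all }|t|<r.
$$

*Proof.* For $q\in\mathbb Q^m$ and positive integers $M$ and $N$, let $E(q,M,N)$ be the set of $y\in\operatorname{dom}w$ such that
$$
|w(y+te_i)-w(y)-q_it|\le|t|/M\quad\text{for all }i\text{ and all }|t|<1/N.
$$
By monotonicity, it suffices to test rational $t$, so these countably many sets are Borel. At almost every $\lambda\in\operatorname{dom}w$, the function $w$ is differentiable, and each of these sets that contains $\lambda$ is thick at $\lambda$.

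Given such a $\lambda$, choose $M\ge2/\eta$ and $q$ with $\|q-p\|_\infty\le1/(2M)$. Then $\lambda\in E(q,M,N)$ for some $N$. Apply (2.2) to this set, and reduce $r$ so that $r\le1/N$. ∎

## 4. Barrier methods

### 4.1. Barrier subproblem

Our first lemma reduces inexact minimization to exact minimization with a larger parameter.

**Lemma 4.1.** *Let $\ell\in\Omega$ and $0<\mu<\mu'$. Every $\epsilon$-minimizer $y$ of $\Phi_{\ell,\mu}$ satisfies*
$$
F(y)-v(\ell)\le G(\ell,\mu')+\frac{\mu'}{\mu'-\mu}\,\epsilon.
$$

*Proof.* Let $x$ minimize $\Phi_{\ell,\mu'}$. Multiply $\Phi_{\ell,\mu}(y)\le\Phi_{\ell,\mu}(x)+\epsilon$ by $\mu'$, multiply $\Phi_{\ell,\mu'}(x)\le\Phi_{\ell,\mu'}(y)$ by $\mu$, and add. The logarithms cancel, leaving $(\mu'-\mu)(F(y)-F(x))\le\mu'\epsilon$. ∎

The main observation is that moving the bound part of the way towards a barrier minimizer produces a problem with a small gap.

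**Lemma 4.2.** *Let $s\in(0,1)$, $\mu>0$, $\mu'=\mu/(1-s)$ and $\ell'\in\Omega$. Let $x$ minimize $\Phi_{\ell',\mu'}$, and set $\ell=(1-s)\ell'+sx$. Then $x$ is the unique minimizer of $\Phi_{\ell,\mu}$, and*
$$
G(\ell,\mu)\le n\mu\,\frac{\log(1/s)}{1-s}. \tag{4.1}
$$

*Proof.* We have $\ell'<\ell<x$. For $y\ge\ell$, let $t_i=(y_i-\ell_i)/(x_i-\ell_i)\ge0$. Then $y_i-\ell'_i=(s+(1-s)t_i)(x_i-\ell'_i)$, so the optimality of $x$ gives
$$
F(y)\ge F(x)+\frac{\mu}{1-s}\sum_{i=1}^n\log\big(s+(1-s)t_i\big). \tag{4.2}
$$
For $t>0$, we have $\log(s+(1-s)t)\ge(1-s)\log t$, with equality only if $t=1$. Hence $\Phi_{\ell,\mu}(y)>\Phi_{\ell,\mu}(x)$ for $y\ne x$. Bounding each logarithm in (4.2) below by $\log s$ yields (4.1). ∎

Inequality (4.2) takes the place of the subgradient inequality $F(y)\ge F(x)+\mu\sum_i(t_i-1)$ of the convex case, which is its formal limit as $s\to1$. We now show that, for small $s$, most bounds arise as in Lemma 4.2.

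Let $a<b$ with $v(b)<+\infty$, so that $b\le u$ and every $\ell<b$ lies in $\Omega$. Define
$$
\kappa_i:=\frac{u_i-a_i}{b_i-a_i}\ge1,\qquad K:=\sum_{i=1}^n\kappa_i. \tag{4.3}
$$

**Theorem 4.3.** *Let $\ell$ be uniformly distributed on $[a,b]$, $\mu>0$ and $0<s<1/\max_i\kappa_i$. Then (4.1) holds with probability at least $\prod_{i=1}^n(1-s\kappa_i)$.*

*Proof.* Let $\mu'=\mu/(1-s)$ and $\bar b=(b-su)/(1-s)$. Then $\bar b\le b$ and
$$
(1-s)(\bar b_i-a_i)=(1-s\kappa_i)(b_i-a_i)>0. \tag{4.4}
$$
Fix $b'$ with $a<b'<\bar b$, and let $R=[a,b']$. Define
$$
E(F):=\{(1-s)\ell'+sx\mid \ell'\in R,\ x\in\operatorname{argmin}\Phi_{\ell',\mu'}\}.
$$
Because $\ell'<x\le u$, we have $E(F)\subseteq[a,b]$. By Lemma 4.2, (4.1) holds on $E(F)$. We show that $E(F)$ contains a Borel set of measure at least $(1-s)^n|R|$. The theorem then follows from (4.4) by letting $b'\to\bar b$.

Assume first that $\operatorname{dom}F$ is finite. For each $x\in\operatorname{dom}F$, let $C_x$ be the Borel set of $\ell'\in R$ for which $x$ minimizes $\Phi_{\ell',\mu'}$. These sets cover $R$. By the uniqueness in Lemma 4.2, the sets $(1-s)C_x+sx$ are pairwise disjoint. Hence
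$$
|E(F)|=(1-s)^n\sum_x|C_x|\ge(1-s)^n|R|.
$$

In general, choose $y^0,y^1,\ldots$ in $\operatorname{dom}F$ such that $y^0\ge b$ and the pairs $(y^j,F(y^j))$ are dense in the graph of $F$. Let $F_N$ equal $F$ on $\{y^0,\dots,y^N\}$ and $+\infty$ elsewhere. The sets $E(F_N)$ lie in $[a,b]$ and have measure at least $(1-s)^n|R|$. The same is therefore true of
$$
E^*:=\bigcap_M\bigcup_{N\ge M}E(F_N).
$$

Let $\ell\in E^*$. For infinitely many $N$, we have $\ell=(1-s)\ell'_N+sx_N$, where $\ell'_N\in R$ and $x_N$ minimizes $\Phi_{\ell'_N,\mu'}$ over $\{y^0,\dots,y^N\}$. Pass to a subsequence such that $\ell'_N\to\ell'\in R$ and $x_N\to x$. For every $j$ with $y^j>\ell'$, lower semicontinuity gives
$$
\Phi_{\ell',\mu'}(x)\le\liminf_N\Phi_{\ell'_N,\mu'}(x_N)\le\lim_N\Phi_{\ell'_N,\mu'}(y^j)=\Phi_{\ell',\mu'}(y^j).
$$
By density in the graph, $x$ minimizes $\Phi_{\ell',\mu'}$. Thus $E^*\subseteq E(F)$. ∎

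**Corollary 4.4.** *Let $\ell$ be uniformly distributed on $[a,b]$, $\mu>0$, $\epsilon\ge0$, $\delta\in(0,1)$ and $\Gamma=n\mu(1+\log(K/\delta))$. Outside an event of probability at most $\delta$, every $\epsilon$-minimizer $x$ of $\Phi_{\ell,\mu}$ satisfies*
$$
F(x)-v(\ell)\le\big(\sqrt\Gamma+\sqrt\epsilon\big)^2.
$$
*Moreover, $\mathbb E\,G(\ell,\mu)\le n\mu(\log K+2)$.*

*Proof.* Apply Theorem 4.3 with $s=\delta/K$. We have $\prod_i(1-s\kappa_i)\ge1-\delta$. Since $s\log(1/s)\le1-s$, we also have $\log(1/s)/(1-s)\le1+\log(1/s)$. This settles the case $\epsilon=0$.

For $\epsilon>0$, apply that case with $\mu'=(1+\sqrt{\epsilon/\Gamma})\mu$ and use Lemma 4.1. Finally, $G/(n\mu)-1-\log K$ exceeds $t>0$ with probability at most $\exp(-t)$, so its expectation is at most $1$. ∎

If $b=u$, then $K=n$. If the problem with $\ell=0$ is feasible, $u=De$, and the bound is drawn from $[-\sigma e,0]$, then $K=n(1+D/\sigma)$. In all cases, the gap is measured against the optimal value for the bound that was drawn.

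### 4.2. Convergence of the outer iterations

We now fix $\ell\in\Omega$ and let the barrier parameter vanish.

**Parameter Assumption 4.5.** *The parameters satisfy $\mu_k>0$, $\mu_k\to0$, $\epsilon_k\ge0$ and $\epsilon_k/\mu_k\to0$.*

We call $\{x_k\}$ a *barrier sequence* for $\ell$ if each $x_k$ is an $\epsilon_k$-minimizer of $\Phi_{\ell,\mu_k}$, with parameters as above. We write $d_k=x_k-\ell$ and $z_{k,i}=\mu_k/d_{k,i}$. The null sets in the next three theorems depend on $F$ only, and not on the sequence.

**Theorem 4.6.** *For almost every $\ell\in\Omega$, every barrier sequence satisfies (1.3).*

*Proof.* Countably many boxes $[a,b]$ with $v(b)<+\infty$ cover $\Omega$, so it suffices to treat one. Fix $\rho>1$, and apply Corollary 4.4 with $\mu=\rho^{-j}$, $\epsilon=0$ and $\delta=j^{-\rho}$ for $j\ge2$. By the Borel–Cantelli lemma, almost every $\ell$ satisfies
$$
G(\ell,\rho^{-j})\le n\rho^{-j}(1+\log K+\rho\log j)\quad\text{for all large }j.
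$$
For large $k$, choose $j$ such that $\rho\mu_k\le\rho^{-j}<\rho^2\mu_k$. Then $\log j=\log\log(1/\mu_k)+O(1)$, and Lemma 4.1 gives
$$
F(x_k)-v(\ell)\le n\rho^3\mu_k\log\log(1/\mu_k)+O(\mu_k)+\frac{\rho}{\rho-1}\,\epsilon_k.
$$
The upper limit in (1.3) is thus at most $n\rho^3$. Let $\rho\to1$ along a sequence. ∎

For the iterates, we use the following inequality. If $y>\ell$ and $v(y)$ is finite, comparing $x_k$ with a point of $S(y)$ gives
$$
\mu_k\sum_{i=1}^n\log\frac{y_i-\ell_i}{d_{k,i}}\le v(y)-F(x_k)+\epsilon_k. \tag{4.5}
$$

**Theorem 4.7.** *For almost every $\ell\in\Omega$, every barrier sequence converges to the analytic center $x^*(\ell)$.*

*Proof.* For each partition $(I,J)$ of the indices with $I\ne\emptyset$ and all $q^-,q^+\in\mathbb Q^J$, define the Borel set
$$
E(I,q^-,q^+):=\{y\in\mathbb R^I\mid v(y,q^-)=v(y,q^+)\}.
$$
There are countably many such sets. For almost every $\ell$, each one that contains $\ell_I$ is thick at $\ell_I$, and the conclusions of Lemma 3.2 and Theorem 4.6 hold.

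Fix such an $\ell$. Let $J=J(\ell)$, let $I$ be its complement, and let $d^*=x^*(\ell)-\ell$. The sequence $\{x_k\}$ is bounded and $F(x_k)\to v(\ell)$, so its limit points lie in $S(\ell)$. In particular, $d_{k,I}\to0$. This proves the theorem if $J$ is empty.

Otherwise, fix $\eta\in(0,1)$. By Lemma 3.2 and (2.1), there are $q^-,q^+\in\mathbb Q^J$ such that
$$
q^-\le\ell_J,\qquad(1-\eta)d^*_J<q^+-\ell_J<d^*_J,\qquad v(\ell_I,q^-)=v(\ell)=v(\ell_I,q^+). \tag{4.6}
$$
Thus $\ell_I\in E(I,q^-,q^+)$. By thickness, for all large $k$ there is $y_k\in E(I,q^-,q^+)$ with
$$
(1-\eta)d_{k,I}\le y_k-\ell_I\le d_{k,I}.
$$
If $I$ is empty, $y_k$ is omitted in what follows. Because $x_k\ge(y_k,q^-)$,
$$
v(y_k,q^+)=v(y_k,q^-)\le F(x_k).
$$
Inequality (4.5) with $y=(y_k,q^+)$ now gives
$$
\sum_{j\in J}\log d_{k,j}\ge\sum_{j\in J}\log d^*_j+n\log(1-\eta)-\frac{\epsilon_k}{\mu_k}.
$$
Let $k\to\infty$ and then $\eta\to0$. Every limit point of $\{x_k\}$ is an analytic center, and hence equals $x^*(\ell)$. ∎

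**Theorem 4.8.** *For almost every $\ell\in\Omega$, every barrier sequence satisfies $z_k\to\nabla v(\ell)$, and the limit of $(x_k,z_k)$ satisfies (3.1).*

*Proof.* Apply Lemma 3.3 to the countably many functions $v(\cdot,q)$ on $\mathbb R^I$, where $I\neq\emptyset$, $J$ is its complement and $q\in\mathbb Q^J$. For almost every $\ell$, its conclusion holds at $\ell_I$ for each of these functions that is finite there. The case $J=\emptyset$ shows that $p=\nabla v(\ell)$ exists. Fix such an $\ell$ for which Theorem 4.7 also holds, and keep the notation of its proof.

For $j\in J=J(\ell)$, we have $d_{k,j}\to d_j^*>0$, so $z_{k,j}\to0=p_j$.

Now let $i\in I$, $0<|\theta|\le\frac12$ and $\eta\in(0,\frac12)$. Choose $q^+$ as in (4.6), omitting it if $J$ is empty, and let $w=v(\cdot,q^+)$. We have $w\ge v(\cdot,\ell_J)$, with equality at $\ell_I$, where both functions are differentiable. Hence $\nabla w(\ell_I)=p_I$.

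For large $k$, Theorem 4.7 and (4.6) give $(1-\eta)d_{k,J}\le q^+-\ell_J\le d_{k,J}$. Lemma 3.3 provides $y_k$ such that $(1-\eta)d_{k,I}\le y_k-\ell_I\le d_{k,I}$ and
$$
w(y_k+\theta d_{k,i}e_i)\le w(y_k)+(p_i\theta+\eta|\theta|)\,d_{k,i}.
$$
Moreover, $w(y_k)\le F(x_k)$, because $x_k\ge(y_k,q^+)$. We apply (4.5) with $y=(y_k+\theta d_{k,i}e_i,q^+)$ and divide by $d_{k,i}$ to obtain
$$
z_{k,i}\Big(\log(1+\theta-\eta)+(n-1)\log(1-\eta)-\frac{\epsilon_k}{\mu_k}\Big)\le p_i\theta+\eta|\theta|.
$$
For small $\eta$ and large $k$, the factor in parentheses has the sign of $\theta$. Letting $k\to\infty$ and then $\eta\to0$ yields
$$
\limsup_k z_{k,i}\le\frac{p_i\theta}{\log(1+\theta)}\ \text{ if }\theta>0,\qquad
\liminf_k z_{k,i}\ge\frac{p_i\theta}{\log(1+\theta)}\ \text{ if }\theta<0.
$$
Both bounds tend to $p_i$ as $\theta\to0$. The last assertion follows from Proposition 3.1. ∎

In particular, the multiplier estimates are bounded, so that $\min_i(x_{k,i}-\ell_i)$ stays above a positive multiple of $\mu_k$.

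### 4.3. Convergence with local minimizers and general constraints

Because $F$ is arbitrary, we may add an indicator to it. This removes the upper bound $u$ and the need for global minimization.

**Corollary 4.9.** *Let $F=f+h$ be proper and lsc. For almost every $\ell\in\mathbb R^n$, the following holds. Let $\Delta\in(0,+\infty]$, let Parameter Assumption 4.5 be satisfied, and let each $x_k\in\operatorname{dom}\Phi_{\ell,\mu_k}$ be an $\epsilon_k$-minimizer of $\Phi_{\ell,\mu_k}$ over $x_k+\Delta\mathbb B$.*

1. *If a subsequence of $\{x_k\}$ converges to $\bar x$, then $\bar x$ is a local minimizer of (1.1). Along that subsequence, $z_k$ converges to a multiplier satisfying (3.1) at $\bar x$, $F(x_k)\to F(\bar x)$, and (1.3) holds with $F(\bar x)$ in place of $v(\ell)$.*
2. *If $\{x_k\}$ is bounded, and either $\Delta=+\infty$ or $x_{k+1}-x_k\to0$, the whole sequence $\{(x_k,z_k)\}$ converges.*

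*Proof.* Discard the null sets of Theorems 4.6–4.8 for all the functions $F+\chi(\cdot\mid B)$, where $B$ is a compact box with rational vertices that meets $\operatorname{dom}F$.

Given $\bar x$, choose such a box with $\bar x$ in its interior and sides at most $\Delta$. For large $k$ in the subsequence, $x_k\in B\subseteq x_k+\Delta\mathbb B$. These $x_k$ form a barrier sequence for $F+\chi(\cdot\mid B)$, which agrees with $F$ near $\bar x$. Part 1 follows.

If $\Delta=+\infty$ in part 2, take a box that contains the whole sequence. Otherwise, each limit point is the analytic center associated with some box, so there are countably many limit points. The limit points of a bounded sequence with vanishing steps form a connected set. A countable connected subset of $\mathbb R^n$ is a single point. ∎

**Corollary 4.10.** *Let $F$ be proper and lsc on $\mathbb R^N$ with bounded domain, and let $c:\mathbb R^N\to\mathbb R^n$ be continuous. Replace the constraint by $c(x)\ge\ell$ and the barrier by $-\mu\sum_i\log(c_i(x)-\ell_i)$. Then Theorem 4.3 holds with $u$ any upper bound for $c$ on $\operatorname{dom}F$. For almost every $\ell\in\operatorname{dom}v$ and every barrier sequence, (1.3) holds, $c(x_k)$ converges, and $\mu_k/(c_i(x_k)-\ell_i)\to\partial v(\ell)/\partial\ell_i$. If $c$ is injective, $x_k$ converges.*

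*Proof.* By compactness, $\widetilde F(y):=\inf\{F(x)\mid c(x)=y\}$ satisfies Problem Assumption 2.1, and it has the same value function. If $x$ is an $\epsilon$-minimizer of the barrier function, then $c(x)$ is an $\epsilon$-minimizer of (1.2) for $\widetilde F$, and $0\le F(x)-\widetilde F(c(x))\le\epsilon$. Apply the preceding theorems to $\widetilde F$. The last assertion follows by compactness. ∎

The constants depend on the number of constraints, and not on $N$. The choice $c(x)=(x,-x)$ covers the two-sided barrier implemented in [12].

## 5. Sharpness and examples

### 5.1. Dependence on the number of bounds

The factor $\log n$ is already needed for a linear $f$ and a regularizer that takes two values on its domain.

**Theorem 5.1.** *Let $t\ge1$. For every sufficiently small $\mu>0$, there are a finite set $\Lambda\subset[0,1]^n$ and $\beta>0$ with the following property. Let $F(x)=e^Tx-\beta$ on $\Lambda$, $F(x)=e^Tx$ at all other $x\le e$, and $F(x)=+\infty$ elsewhere. If $\ell$ is uniformly distributed on $[0,1]^n$, then*
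$$
G(\ell,\mu)\ge n\mu\big(\log(n/t)-4\big)
$$
*with probability at least $1-3\exp(-t)$.*

*Proof.* Denote the right-hand side by $\gamma$. We may assume that $\gamma>0$, so that $n>2t$. Let
$$
L=n^2\mu/t,\qquad L_\pm=L\pm n\mu=L(1\pm t/n),\qquad\beta=L_--\gamma.
$$
Then $\beta>0$, because $L_-=n\mu(n/t-1)\ge n\mu\log(n/t)$. Let $\Lambda$ be a Poisson point process on $[0,1]^n$ with intensity $n!/L^n$.

Fix $\ell\in[0,1-L_+]^n$. For $r\le L_+$, the simplex $T_r=\{x\ge\ell\mid e^T(x-\ell)\le r\}$ lies in the unit box, and it contains $(r/L)^n$ points of $\Lambda$ on average.

For $x>\ell$, let $W=(x-\ell)/e^T(x-\ell)$ and $Y(x)=-\sum_i\log(nW_i)$. The arithmetic–geometric mean inequality gives $Y\ge0$. If $x$ is uniform on $T_r$, each $W_i$ has the $\mathrm{Beta}(1,n-1)$ distribution, so
$$
\mathbb E\,Y=n\Big(\sum_{j=1}^{n-1}\frac1j-\log n\Big)\le n.
$$
By Markov's inequality, $Y\le2n$ on at least half of $T_r$.

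The probability that $\Lambda$ meets $T_{L_-}$ is at most $(1-t/n)^n\le\exp(-t)$. The mean number of points of $\Lambda\cap T_{L_+}$ with $Y\le2n$ is at least
$$
\tfrac12(1+t/n)^n\ge\tfrac12(1+t/2)^2\ge t.
$$
Hence, with probability at least $1-2\exp(-t)$, the set $\Lambda$ misses $T_{L_-}$ and contains a point $\xi\in T_{L_+}$ with $Y(\xi)\le2n$.

On this event, every feasible point of $\Lambda$ has objective value at least $e^T\ell+\gamma$, and $v(\ell)=e^T\ell$. Every $x\notin\Lambda$ satisfies
$$
\Phi_{\ell,\mu}(x)\ge e^T\ell+n\min_{d>0}(d-\mu\log d)=e^T\ell+n\mu(1-\log\mu).
$$
On the other hand,
$$
\begin{aligned}
\Phi_{\ell,\mu}(\xi)&\le e^T\ell+L_+-\beta-n\mu\log(L_-/n)+2n\mu\\
&=e^T\ell+n\mu\Big(\log\frac{n}{n-t}-\log\mu\Big).
\end{aligned}
$$
Since $n/(n-t)<2$, all minimizers lie in $\Lambda$, and $G(\ell,\mu)\ge\gamma$.

By Fubini's theorem, some realization of $\Lambda$ has this property for a set of bounds of measure at least $(1-L_+)^n(1-2\exp(-t))$. That exceeds $1-3\exp(-t)$ when $\mu$ is small. ∎

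Multiplying $F$ and $\mu$ by the same constant gives an example for any $\mu$. In the unit box, where $K=n$, Theorem 5.1 and Corollary 4.4 show that the worst case of each fixed quantile of the gap is $n\mu(\log n+O(1))$. With $t=\log n$, they give
$$
\sup_F\ \mathbb E\,G(\ell,\mu)=(1+o(1))\,n\mu\log n,
$$
where the supremum is over all $F$ satisfying Problem Assumption 2.1 with $u=e\in\operatorname{dom}F$.

### 5.2. Dependence on the barrier parameter

**Theorem 5.2.** *Let $\ell$ be uniformly distributed on $[0,1]^n$, and consider objectives $F(x)=g(e^Tx)+\chi(x\mid\{x\le e\})$. There is an lsc function $g$ for which*
$$
\limsup_{\mu\to0}\frac{G(\ell,\mu)}{\mu\log\log(1/\mu)}=n \tag{5.1}
$$
*almost surely. For every $\delta\in(0,1)$, there is a $C^\infty$ function $g$ with bounded derivatives for which (5.1) holds with probability at least $1-\delta$.*

*Proof.* We treat both cases together, with $\delta=0$ in the first. Let $\sigma_k=\delta/(2k^2)$. If $\delta=0$, let $\theta_k(\tau)=\lceil\tau\rceil$. Otherwise, fix a nondecreasing $C^\infty$ function $\vartheta$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$, and let $\theta_k(i+\tau)=i+\vartheta(\tau/\sigma_k)$ for $i\in\mathbb Z$ and $\tau\in[0,1]$. Define the nondecreasing function
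$$
g(\tau):=\sum_{k\ge1}\frac{\theta_k(2^k\tau)}{k!}.
$$
The series converges locally uniformly, so $g$ is lsc. If $\delta>0$, the $r$-th derivative of its $k$-th term is $O((2^kk^2)^r/k!)$, so $g$ has bounded derivatives of every order $r\ge1$.

Let $\tau=e^T\ell$, so that $v(\ell)=g(\tau)$. The fractional part of $\tau$ is uniformly distributed. With probability at least $1-\sum_j\sigma_j\ge1-\delta$, we have $\ell<e$ and
$$
2^j\tau\notin\mathbb Z+[0,\sigma_j]\quad\text{for all }j\ge1. \tag{5.2}
$$

For each $m$, consider $m2^{m+1}$ consecutive blocks of $m+1$ binary digits of $\tau$, starting at position $2^m$ after the binary point. The probability that no block reads $01\cdots1$ is at most $\exp(-m)$. Thus, almost surely, for every large $m$ there is $k$ with
$$
2^m\le k\le2^m+m(m+1)2^{m+1} \tag{5.3}
$$
such that the $k$-th digit of $\tau$ is $0$ and the next $m$ digits are $1$. Then $\tau$ lies to the left of an odd multiple of $2^{-k}$, at distance at most $2^{-k-m}$.

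The interval $[\tau,\tau+2^{-k}]$ contains no multiple of $2^{1-k}$. By (5.2), the terms of $g$ with index $j<k$ are constant on it. Therefore,
$$
g(\tau+2^{-k})-g(\tau)=\beta_k:=\sum_{j\ge k}\frac{2^{j-k}}{j!}=\frac{1+o(1)}{k!}.
$$
Since $\sigma_k\le2^{-m}$, the $k$-th term alone gives
$$
g(\tau+r)-g(\tau)\ge1/k!\quad\text{for all }r\ge2^{1-k-m}. \tag{5.4}
$$

Choose $\mu=\beta_k/(n(m-1)\log2)$. If $x>\ell$ and $r=e^T(x-\ell)<2^{1-k-m}$, the arithmetic–geometric mean inequality gives
$$
\Phi_{\ell,\mu}(x)\ge g(\tau)-n\mu\log(r/n)>g(\tau)+\beta_k-n\mu\log(2^{-k}/n).
$$
For large $m$, the right-hand side equals $\Phi_{\ell,\mu}(\ell+2^{-k}e/n)$, so such an $x$ is not a minimizer. By (5.4),
$$
G(\ell,\mu)\ge1/k!=(1+o(1))\,n\mu\,m\log2.
$$
Finally, (5.3) implies that $\mu\to0$ and $\log\log(1/\mu)=(1+o(1))\,m\log2$ as $m\to\infty$. The upper limit in (5.1) is thus at least $n$. It is at most $n$ by Theorem 4.6. ∎

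For $\delta=0$, the function $g$ is a strictly increasing jump function, so $g'=0$ almost everywhere. For almost every $\ell$, all the bounds are then active and all the limiting multipliers vanish. Hence Theorems 4.6–4.8 do not reduce to a generic form of strict complementarity.

### 5.3. Dependence on the perturbation and the tolerances

The logarithmic dependence on the $\kappa_i$ in Corollary 4.4 is necessary. Let $[a,b]=[0,e]$, $\kappa>1$ and $\operatorname{dom}F=\{e,\kappa e\}$, with $F(e)=0$ and $F(\kappa e)=n\mu\log\kappa$. For $0<\ell<e$, we have $(\kappa-\ell_i)/(1-\ell_i)>\kappa$. The barrier minimizer is therefore $\kappa e$, and the gap is $n\mu\log\kappa$.

The condition $\epsilon_k=o(\mu_k)$ cannot be weakened to $\epsilon_k=O(\mu_k)$ in Theorems 4.7 and 4.8. Let $n=2$, $F(x)=x_1$ for $x\le e$, and $\ell<e$. For $\theta\in(0,1]$ and small $\mu$, the point $\ell+\theta(\mu,1-\ell_2)$ minimizes $\Phi_{\ell,\mu}$ to within $\mu(\theta-1-2\log\theta)$. For any $c>0$, the tolerance $\epsilon_k=c\mu_k$ thus allows $\theta$ to alternate between two values. Then neither $x_k$ nor $z_k$ converges, for any such $\ell$.

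## 6. Discussion and future work

For almost all bounds, lower semicontinuity is enough for the primal-dual central path to converge, and its limit has the same description as in linear programming. The cost of nonconvexity in the gap is a factor $\log n$ at a fixed barrier parameter, and a factor $\log\log(1/\mu)$ along the whole path. Neither factor can be improved.

There are two limitations. First, our results concern approximate minimizers of the subproblems, either global or over a region of fixed radius. They do not bound the cost of finding such points, and they do not cover iterates that are only approximately stationary, which is what the inner solver of [12] guarantees. Second, the exceptional set may contain the bound of interest. This happens for $\ell=0$ and $h=\|\cdot\|_0$, where the barrier subproblems do not see the regularizer at all. A small random relaxation of the bound restores the guarantees, but for the relaxed problem.

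We have determined the worst-case quantiles of the gap up to $O(n\mu)$, but not their second-order term. It is also open whether Theorems 4.7 and 4.8 extend to semidefinite constraints. Our proofs rely on order intervals being axis-parallel boxes, to which the strong density theorem applies.

## References

[1] B. Azmi and A. De Marchi. Interior-point proximal methods for nonsmooth optimization in Hilbert spaces with cone-ordered constraints. arXiv:2609.13813, 2026.

[2] J. Bolte, A. Hochart and E. Pauwels. Qualification conditions in semialgebraic programming. *SIAM J. Optim.* 28, 2018.

[3] L. Caffarelli and X. Cabré. *Fully Nonlinear Elliptic Equations*. AMS, 1995.

[4] Y. Chabrillac and J.-P. Crouzeix. Continuity and differentiability properties of monotone real functions of several real variables. *Math. Programming Stud.* 30, 1987.

[5] F. H. Clarke. A new approach to Lagrange multipliers. *Math. Oper. Res.* 1, 1976.

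[6] M. G. Crandall, H. Ishii and P.-L. Lions. User's guide to viscosity solutions of second order partial differential equations. *Bull. Amer. Math. Soc.* 27, 1992.

[7] A. De Marchi and A. Themelis. An interior proximal gradient method for nonconvex optimization. *Open J. Math. Optim.* 5, 2024.

[8] A. V. Fiacco and G. P. McCormick. *Nonlinear Programming: Sequential Unconstrained Minimization Techniques*. Wiley, 1968.

[9] J. C. Gilbert, C. C. Gonzaga and E. Karas. Examples of ill-behaved central paths in convex optimization. *Math. Program.* 103, 2005.

[10] B. Jessen, J. Marcinkiewicz and A. Zygmund. Note on the differentiability of multiple integrals. *Fund. Math.* 25, 1935.

[11] P. D. Lax. Hyperbolic systems of conservation laws II. *Comm. Pure Appl. Math.* 10, 1957.

[12] G. Leconte and D. Orban. An interior-point trust-region method for nonsmooth regularized bound-constrained optimization. arXiv:2402.18423, 2024.

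[13] R. J. McCann. A convexity principle for interacting gases. *Adv. Math.* 128, 1997.

[14] L. McLinden. An analogue of Moreau's proximation theorem, with application to the nonlinear complementarity problem. *Pacific J. Math.* 88, 1980.

[15] R. D. C. Monteiro and F. Zhou. On the existence and convergence of the central path for convex programming and some duality results. *Comput. Optim. Appl.* 10, 1998.

[16] S. Saks. *Theory of the Integral*, second edition, Chapter IV. Warsaw, 1937.

[17] J. E. Spingarn and R. T. Rockafellar. The generic nature of optimality conditions in nonlinear programming. *Math. Oper. Res.* 4, 1979.
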